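# A Note on a Direct Proof of Quantile Coupling Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou (2006) sharpened the classical quantile coupling inequality for normalized sums of i.i.d. random variables with an exponential moment and a vanishing third moment. At a point $x$ with $|x|\le\varepsilon\sqrt n$, the coupling error is $O((1+|x|^3)/n)$ under Cramér's condition on the characteristic function, and $O(1/\sqrt n+|x|^3/n)$ without it. We give one short proof of both inequalities, using only Taylor's formula and Fourier inversion. No large deviation theorem, Edgeworth expansion, smoothing inequality or bound on Mills' ratio is needed.

**Keywords:** Quantile coupling; KMT construction; Fourier inversion; Saddle point

RUNNING TITLE: A Direct Proof of Quantile Coupling.

## 1 Introduction

The strong approximations of Komlós, Major and Tusnády (1975) are built from quantile couplings of sums with normal random variables. The accuracy of these couplings matters in the asymptotic equivalence of statistical experiments; see Brown, Carter, Low and Zhang (2004). For the symmetric binomial law, Carter and Pollard (2004) replaced the classical quadratic error by a smaller cubic one. Zhou (2006) extended this to sums with an exponential moment and a vanishing third moment, and obtained the rate $1/n$ under Cramér's condition. This note gives a simpler proof of Zhou's theorems.

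The established method first estimates the ratio of the tail of the sum to the normal tail, and then inverts that estimate with Mills' ratio. See Zhou (2006), Mason and Zhou (2012) and, for a recent use, Jirak (2026). Most of the work is in the first step. For the rate $1/n$, Zhou quotes the Saulis expansion (Petrov (1975), page 249; Saulis and Statulevičius (1991)). The usual proof of such an expansion applies a smoothing inequality to get an Edgeworth expansion uniformly over conjugate laws, integrates it, and rewrites the result with the Cramér series.

Recent results obtained by Stein's method cover more general statistics, but do not give these theorems. Laha and Austern (2026) reach the scale $(\log n)/n$ under assumptions on Stein kernels. The expansions of Liu, Liu and Lu (2026), applied to bounded i.i.d. summands, keep an error of order $(1+x)/\sqrt n$.

Our proof rests on two observations.

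1. A bounded perturbation moves every quantile by at most its own size. We may therefore add to the sum a uniform variable as large as the permitted error. The tail then becomes an absolutely convergent Fourier integral, and no smoothing inequality is needed.
2. We compare this tail with the normal tail that has the same Chernoff bound. The two integrals have the same exponential factor, so their difference is a small multiple of the normal density. This gives a bound on quantiles at once, without a Cramér series or Mills' ratio.

The individual devices are old. Inversion through the saddle point, and the comparison point $y$ used below, come from Daniels (1954) and Lugannani and Rice (1980), which are the closest earlier work in method. Sakhanenko (1991) gave Berry–Esseen type tail bounds in terms of the Chernoff exponent. Reiczigel, Rejtő and Tusnády (2011) suggested approximating the quantile transformation by equating Chernoff functions. Adding a uniform variable is familiar for lattice sums; see Feller (1971, Chapter XVI), and also He and Cheng (2026). What we contribute is a combination of these devices that proves the coupling inequalities directly.

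Section 2 states the results. Section 3 contains the main argument and settles the case of Cramér's condition. Section 4 adds the one estimate needed in general. Section 5 gives two examples.

## 2 Basic Results

Let $X_1,X_2,\ldots$ be i.i.d. random variables with
$$EX_1=0,\qquad EX_1^2=1,\qquad Ee^{a|X_1|}<\infty\ \text{ for some }a>0. \tag{1}$$
Let $G$ be the distribution function of $S_n=n^{-1/2}\sum_{i=1}^nX_i$. Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. The quantile coupling is
$$\widetilde S_n=\inf\{x:G(x)\ge\Phi(Z)\}.$$
It has the law of $S_n$ and satisfies
$$G(\widetilde S_n-)\le\Phi(Z)\le G(\widetilde S_n). \tag{2}$$
The positive constants $C$ and $\varepsilon$ in the next three statements depend only on the law of $X_1$.

We recall the classical inequality for comparison (Komlós, Major and Tusnády (1975); Sakhanenko (1996)). It is not used in our proofs.

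**Proposition 1** *Assume (1). For every $n\ge1$,*
$$|\widetilde S_n-Z|\le\frac C{\sqrt n}\bigl(1+|\widetilde S_n|^2\bigr)\quad\text{when }|\widetilde S_n|\le\varepsilon\sqrt n.$$

The following are Theorems 1 and 2 of Zhou (2006).

**Theorem 1** *Assume (1), $EX_1^3=0$, and Cramér's condition $\limsup_{|u|\to\infty}|Ee^{iuX_1}|<1$. For every $n\ge1$,*
$$|\widetilde S_n-Z|\le\frac Cn+\frac Cn|\widetilde S_n|^3\quad\text{when }|\widetilde S_n|\le\varepsilon\sqrt n.$$

**Theorem 2** *Assume (1) and $EX_1^3=0$. For every $n\ge1$,*
$$|\widetilde S_n-Z|\le\frac C{\sqrt n}+\frac Cn|\widetilde S_n|^3\quad\text{when }|\widetilde S_n|\le\varepsilon\sqrt n.$$

## 3 Quantile Coupling for the Continuous Case

We prove a criterion that serves for both theorems, and then verify it under Cramér's condition. The passage from probabilities to quantiles uses only the following fact.

**Lemma 1** *Let $y,d\ge0$ and $d(1+y)\le1/4$. If $|p-\Phi(y)|\le d\,\varphi(y)$, then $\Phi(y-2d)\le p\le\Phi(y+2d)$.*

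**Proof:** For $|u|\le2d$ we have $\varphi(y+u)/\varphi(y)\ge e^{-|u|(1+y)}\ge e^{-1/2}>1/2$. Integrate over $[-2d,0]$ and over $[0,2d]$. ∎

For $|\operatorname{Re}z|<a$ and real $s,u$ with $|s|<a$, put
$$m(z)=Ee^{zX_1},\qquad v_s(u)=\frac{m(s+iu)}{m(s)}.$$
Let $\eta$ denote one of the two sequences $1/n$ and $1/\sqrt n$, and write
$$\Delta(x)=\eta+|x|^3/n.$$
Note that $|x|/n\le(1+|x|^3)/n\le\Delta(x)$.

**Theorem 3** *Assume (1) and $EX_1^3=0$. Suppose that for each $r>0$ there are $B>0$ and $s_0\in(0,a)$ such that*
$$\int_{|u|>r}|v_s(u)|^n\,\frac{du}{u^2}\le B\eta^2\sqrt n\qquad\text{for all }n\ge1,\ |s|\le s_0. \tag{3}$$
*Then there are $C,\varepsilon>0$ such that, for every $n\ge1$,*
$$|\widetilde S_n-Z|\le C\Delta(\widetilde S_n)\quad\text{when }|\widetilde S_n|\le\varepsilon\sqrt n. \tag{4}$$

**Proof:** Let $W=S_n+\eta U$, where $U$ is uniform on $[-1,1]$ and independent of $S_n$. Its distribution function $F$ is continuous. In Steps 1 and 2 we show that, for a small $\delta>0$,
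$$\Phi\bigl(w-C\Delta(w)\bigr)\le F(w)\le\Phi\bigl(w+C\Delta(w)\bigr)\quad\text{when }1+|w|<\delta\sqrt n. \tag{5}$$
The constants $C$ in these two steps do not depend on $n$, $w$ or $\delta$. Since the assumptions also hold for $-X_1$ and $F$ is continuous, it suffices to treat $w>0$.

*Step 1: Taylor's formula.* We have
$$M(z):=Ee^{zW}=m(z/\sqrt n)^n\,\frac{\sinh\eta z}{\eta z}. \tag{6}$$
Near zero there are convergent power series
$$\log m(z)=z^2/2+c_4z^4+\cdots,\qquad \log\frac{\sinh z}{z}=z^2/6+\cdots.$$
As $\eta^2\le1/n$, we can fix a small $r\in(0,1]$ with the following property. For $n\ge r^{-2}$, the function $K=\log M$ is analytic on $|z|\le2r\sqrt n$, with $K(0)=K'(0)=0$ and
$$|K''(z)-1|\le C\,\frac{1+|z|^2}{n}\le\frac12. \tag{7}$$
Take $B$ and $s_0$ from (3), and require $2\delta\le\min\{r,s_0\}$. The condition in (5) then forces $n\ge r^{-2}$.

By (7), $K'(h)=w$ for some $h\in(0,2w]$. In particular $1+h\le2\delta\sqrt n$. From now on $z=h+it$ with $t$ real. For $|t|\le r\sqrt n$, Taylor's formula gives
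$$\begin{aligned}
w&=\alpha h, &\alpha&=\int_0^1K''(uh)\,du,\\
hw-K(h)&=\sigma^2h^2/2, &\sigma^2&=\int_0^12u\,K''(uh)\,du,\\
K(z)-K(h)-itw&=-\tau t^2/2,\qquad &\tau&=\int_0^12(1-u)\,K''(h+iut)\,du.
\end{aligned}$$
Each of $\alpha$, $\sigma^2$ and $\tau=\tau(t)$ is an average of $K''$. By (7), each lies within $1/2$ of $1$, and
$$|\alpha-1|+|\sigma^2-1|\le C\,\frac{1+h^2}n,\qquad|\tau-\sigma^2|\le C\,\frac{1+|z|^2}n. \tag{8}$$
Take $\sigma>0$ and put $y=\sigma h$. Since $|\sigma-1|\le|\sigma^2-1|$, we obtain
$$e^{-hw}M(h)=e^{-y^2/2},\qquad|y-w|\le C\,\frac{h+h^3}n\le C\Delta(w). \tag{9}$$

*Step 2: Fourier inversion.* Suppose that $Y$ has a continuous distribution function and $Ee^{hY}<\infty$. By Fubini's theorem, the continuous function $e^{hx}\mathbb P(Y>x)$ is integrable and has Fourier transform $Ee^{zY}/z$. If this transform is integrable in $t$, then
$$\mathbb P(Y>x)=\frac1{2\pi}\int e^{-zx}\,Ee^{zY}\,\frac{dt}z.$$
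The formula applies to $W$, because $M(z)/z=O(t^{-2})$ by (6). Use it for $W$ at $x=w$ and for $\sigma Z$ at $x=\sigma y$. With $\psi(t)=e^{-itw}M(z)/M(h)$, we get from (9)
$$1-F(w)=\frac{e^{-y^2/2}}{2\pi}\int\psi(t)\,\frac{dt}z,\qquad 1-\Phi(y)=\frac{e^{-y^2/2}}{2\pi}\int e^{-\sigma^2t^2/2}\,\frac{dt}z.$$
Hence
$$|F(w)-\Phi(y)|\le d\,\varphi(y),\qquad d:=\int\bigl|\psi(t)-e^{-\sigma^2t^2/2}\bigr|\,\frac{dt}{|z|}.$$

For $|t|\le r\sqrt n$ we have $\psi(t)=e^{-\tau t^2/2}$. The segment from $\sigma^2$ to $\tau$ has real part at least $1/2$. So by (8) and $|t|\le|z|\le h+|t|$, the integrand is at most
$$\frac{|\tau-\sigma^2|}{|z|}\,t^2e^{-t^2/4}\le\frac Cn\bigl(|t|+ht^2+|t|^3\bigr)e^{-t^2/4}.$$
This range contributes at most $C(1+h)/n$ to $d$.

For $|t|>r\sqrt n$, the Gaussian term contributes at most $C/n$. To bound $\psi$, put $s=h/\sqrt n\le s_0$. Use (6) together with $|\sinh\eta z|\le\cosh\eta h\le2$ and $\sinh\eta h\ge\eta h$. This gives $|\psi(t)|\le2|v_s(t/\sqrt n)|^n/(\eta|t|)$, and so by (3)
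$$\int_{|t|>r\sqrt n}|\psi(t)|\,\frac{dt}{|z|}\le\frac2{\eta\sqrt n}\int_{|u|>r}|v_s(u)|^n\,\frac{du}{u^2}\le2B\eta.$$

Altogether $d\le C(\eta+h/n)$. Thus $d\le C\Delta(w)$, and also $d\le C/\sqrt n$. Since $1+y\le4\delta\sqrt n$, we can fix $\delta$ so small that $d(1+y)\le1/4$. Lemma 1 and (9) now give (5).

*Step 3: Removing $U$.* Write $x=\widetilde S_n$. Since $|W-S_n|<\eta$ almost surely, (2) gives
$$F(x-\eta)\le\Phi(Z)\le F(x+\eta).$$
Choose $\varepsilon\in(0,\delta/2]$ so that $p=\min\{\mathbb P(X_1>\varepsilon),\mathbb P(X_1<-\varepsilon)\}>0$, and let $|x|\le\varepsilon\sqrt n$.

If $n>16/\delta^2$, then (5) applies at $x\pm\eta$, and (4) follows because $\Delta(x\pm\eta)\le5\Delta(x)$. For each of the finitely many other $n$, (2) gives $p^n\le\Phi(Z)\le1-p^n$. Then $|x-Z|$ is bounded, and (4) holds after enlarging $C$. ∎

**Proof of Theorem 1:** If $|v_0(u)|=1$ for some $u\ne0$, then $e^{iuX_1}$ is almost surely constant. Then $|v_0(ku)|=1$ for all integers $k$, contrary to Cramér's condition. By continuity and that condition, $q=\sup_{|u|\ge r}|v_0(u)|<1$ for each $r>0$. Jensen's inequality gives $m(s)\ge1$. Hence, for all small $|s|$ and all $|u|\ge r$,
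$$|v_s(u)|\le|v_0(u)|+E|e^{sX_1}-1|\le\frac{1+q}2.$$
The integral in (3) thus decays geometrically in $n$, and Theorem 3 applies with $\eta=1/n$. ∎

As in Zhou (2006), the bound can also be expressed through $Z$.

**Corollary 1** *Under the assumptions of Theorem 3, let $V=\min\{|\widetilde S_n|,|Z|\}$. There are $C,\varepsilon'>0$ such that, for every $n\ge1$, we have $|\widetilde S_n-Z|\le C\Delta(V)$ when $V\le\varepsilon'\sqrt n$.*

**Proof:** Let $C_1$ be a constant valid in both (4) and (5), and decrease $\varepsilon$ until $C_1\varepsilon^2\le1/2$. If $|\widetilde S_n|\le\varepsilon\sqrt n$, then (4) gives $|\widetilde S_n|\le2|Z|+2C_1$. Hence $\Delta(\widetilde S_n)\le C\Delta(V)$, and the bound follows.

Now let $|Z|\le\varepsilon'\sqrt n$ with $\varepsilon'=\varepsilon/5$, and put $w=\varepsilon\sqrt n/2$. For large $n$ we have $\eta\le w$ and $C_1\Delta(w)\le w/2$, so by (5)
$$G(-2w)\le F(-w)\le\Phi(-w/2)<\Phi(Z)<\Phi(w/2)\le F(w)\le G(2w).$$
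Thus $|\widetilde S_n|\le\varepsilon\sqrt n$, and the first case applies. For the finitely many other $n$, $\widetilde S_n$ is bounded when $Z$ is bounded. ∎

## 4 Quantile Coupling for the General Case

Without Cramér's condition, $|v_s|$ may come close to $1$ away from the origin. The next lemma shows that such peaks are narrow. Its proof is a subadditivity argument of a kind familiar from concentration functions (cf. Halász (1977)).

**Lemma 2** *Assume (1). There are $\ell,C>0$ such that $\int_I|v_s(u)|^n\,du\le C/\sqrt n$ for all $n\ge1$, all $|s|\le\ell$, and every closed interval $I$ of length $\ell$.*

**Proof:** Let $Y,Y'$ be independent with law $e^{sx}\mathbb P(X_1\in dx)/m(s)$, whose characteristic function is $v_s$. Put
$$D(u)=\bigl(1-|v_s(u)|^2\bigr)^{1/2}=2^{-1/2}\bigl\|e^{iu(Y-Y')}-1\bigr\|_{L^2}.$$
Near zero, $\operatorname{Re}(\log m)''\ge1/2$. So for a small $\ell\le1$ and $|s|,|u|\le\ell$, Taylor's formula gives $|v_s(u)|^2\le e^{-u^2/2}\le1-u^2/4$. That is, $D(u)\ge|u|/2$.

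Let $u_0$ minimize $D$ on $I$. For $u\in I$, the triangle inequality in $L^2$ gives
$$|u-u_0|/2\le D(u-u_0)\le D(u)+D(u_0)\le2D(u).$$
Therefore $|v_s(u)|^n\le e^{-nD(u)^2/2}\le e^{-n(u-u_0)^2/32}$. Integrate over $I$. ∎

**Proof of Theorem 2:** Cut $\{|u|\ge r\}$ into intervals of length $\ell$. By Lemma 2, the integral in (3) is at most $Cn^{-1/2}\sum_{j\ge0}(r+j\ell)^{-2}$. Theorem 3 therefore applies with $\eta=1/\sqrt n$. ∎

Both theorems are now proved, and Corollary 1 gives Corollaries 2 and 4 of Zhou (2006).

Zhou's Theorems 3 and 4 say that a tail expansion for arbitrary random variables implies a coupling inequality. We did not need them, but for completeness we record a statement that contains both. The proof is the standard argument in compact form; compare Lemma 3.4 of Jirak (2026).

**Proposition 2** *Let $T_n$ be any random variables, with quantile couplings $\widetilde T_n$. Suppose there are $A,\varepsilon_0>0$ such that, for all $n$ and $0\le x\le\varepsilon_0\sqrt n$, each of the four probabilities $p=\mathbb P(\pm T_n>x)$, $\mathbb P(\pm T_n\ge x)$ satisfies*
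$$\Bigl|\log\frac p{1-\Phi(x)}\Bigr|\le A(1+x)\Delta(x).$$
*Then (4) holds for $\widetilde T_n$, with $C,\varepsilon>0$ independent of $n$.*

**Proof:** We use the coupling only through (2), which is preserved under a change of signs. So assume $0\le x=\widetilde T_n\le\varepsilon\sqrt n$ with $\varepsilon\le\varepsilon_0$. Put $H=-\log(1-\Phi)$. By (2),
$$|H(Z)-H(x)|\le A(1+x)\Delta(x).$$
The function $H'(u)$ is positive, continuous and larger than $u$. Hence $H'(u)\ge c(2+u)$ on $[-1,\infty)$ for some $c>0$. Let $d=2A\Delta(x)/c$. For small $\varepsilon$ and large $n$ we have $d\le1+x/2$, so $H'\ge c(1+x)/2$ on $[x-d,x+d]$. It follows that $H(x-d)\le H(Z)\le H(x+d)$, that is, $|Z-x|\le d$.

For the finitely many other $n$, the displayed inequality bounds $Z$ above, and $\Phi(Z)\ge\mathbb P(T_n<0)\ge e^{-A}/2$ bounds it below. ∎

## 5 Some Examples

**Example 1: The symmetric binomial law.** Let $X_1=\pm1$ with equal probabilities. Then $N=(n+\sqrt n\,\widetilde S_n)/2$ is Binomial$(n,1/2)$, and Theorem 2 gives the cubic bound of Carter and Pollard (2004) on the central range:
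$$\Bigl|N-\frac n2-\frac{\sqrt n}2Z\Bigr|\le C+C\,\frac{|N-n/2|^3}{n^2}\quad\text{when }|N-n/2|\le\varepsilon n/2.$$

This example also explains the factor $1+x$ in Proposition 2. At an atom $x=(2k-n)/\sqrt n>0$, comparing consecutive binomial coefficients gives
$$\frac{\mathbb P(S_n>x)}{\mathbb P(S_n\ge x)}\le\frac{n-k}k\le e^{-x/\sqrt n}.$$
For $x$ of order $n^{1/8}$, the two tails therefore cannot both equal $(1-\Phi(x))\exp\{O(x^4/n+1/\sqrt n)\}$. So Lemma 2 of Zhou (2006), stated there for bounded $x$, does not extend unchanged to $x\le\varepsilon\sqrt n$. Our proof of Theorem 2 does not depend on such an extension.

**Example 2: Other numbers of matching moments.** Assume (1), and let the first $k\ge2$ moments of $X_1$ agree with those of $Z$. If $k\ge3$, assume Cramér's condition as well. Take $\eta=n^{-(k-1)/2}$ and $\Delta(x)=\eta(1+|x|^k)$. Condition (3) holds by the proof of Theorem 2 if $k=2$, and by the proof of Theorem 1 if $k\ge3$.

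In the proof of Theorem 3, the bound (7) becomes $|K''(z)-1|\le C\eta(1+|z|^{k-1})\le1/2$. The Gaussian integral over $|t|>r\sqrt n$ is exponentially small, hence $O(\eta)$. The same computations then give
$$|y-w|\le C\eta(h+h^k),\qquad d\le C\eta(1+h)^{k-2},\qquad d(1+y)\le C\delta^{k-1}.$$
Step 3 changes only in its constants. Thus, with $C$ and $\varepsilon$ depending on $k$ and the law of $X_1$, for every $n\ge1$,
$$|\widetilde S_n-Z|\le C\,\frac{1+|\widetilde S_n|^k}{n^{(k-1)/2}}\quad\text{when }|\widetilde S_n|\le\varepsilon\sqrt n.$$
The case $k=2$ is Proposition 1.
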